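# Cooperative Triangulation with Minimum Fill-in and Communication Independent of Subnet Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multiply sectioned Bayesian network (MSBN), agents on a hypertree hold overlapping graphs and must triangulate their union without assembling it. Xiang's method exchanges only links among shared nodes, but it can add arbitrarily more fill-ins than a centralized triangulation.

We show that agents with unrestricted local computation can attain the exact centralized minimum. Across an interface of $k$ nodes, they send four messages of $2^{O(k^8)}$ bits and refer anonymously to $O(k^4)$ further nodes. These bounds are independent of the number of agents and of the sizes and treewidths of their graphs. We drop Xiang's linkage-tree condition and relax his privacy condition, as any exact method must. The proof rests on a new property of minimum triangulations: across a separator of $k$ nodes, both sides can have their own least cost at once, up to an error depending only on $k$. We also show that $2^{\Omega(k)}$ bits and $\Omega(k^2)$ anonymous nodes are necessary in the worst case.

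## 1 Introduction

An MSBN [19] divides a probabilistic model among cooperating agents. Before inference, the union of their graphs must be triangulated, preferably with few added links (fill-ins). The agents may come from vendors who do not want their graphs disclosed.

Xiang [18] gave a method in which only links among shared nodes are exchanged. He evaluated it by comparing its fill-ins with those of a centralized heuristic on three networks. The question behind that comparison remains. How much must agents tell each other to triangulate as sparsely as someone who sees the whole graph?

We prove that the amount is bounded by a function of the interface size alone. This holds for the exact minimum, for arbitrary local graphs and for any hypertree, provided local computation is unrestricted and agents may refer to some non-shared nodes anonymously (Theorem 12). The function must be at least exponential (Theorem 14).

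There are two obstacles. First, a minimum triangulation may join many private nodes of one agent to many private nodes of another. We show that every graph has a minimum triangulation in which, for every separator of $k$ nodes, $O(k^4)$ nodes meet all crossing links (Theorem 3). Second, agents might have opposing preferences of unbounded strength, which bounded messages could not convey. We show that such conflicts do not exist (Theorem 7).

Earlier exact reductions for fill-in use special configurations, such as complete separators [17] and safe links [7]. Partial completion of a separator gives an upper bound on treewidth [6]. The closest structural results are the typical sequences of Bodlaender and Kloks [2] and the Dealternation Lemma of Bojańczyk and Pilipczuk [4]. They limit how often an optimal tree decomposition alternates across a separator, and we borrow that idea. They concern width, and their bounds depend on the treewidth of the whole graph. We know of no earlier counterpart of Theorem 7 or Theorem 12. Other borrowed techniques are credited where they are used.

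Sections 2 and 3 give the background, and Section 4 states the problem. Sections 5 and 6 remove the two obstacles for a single interface. Section 7 presents the algorithm for a hypertree, and Section 8 proves the lower bounds.

## 2 Overview of MSBNs

We need only the graphical part of an MSBN, after moralization. Agent $i$ holds an undirected graph $G_i$ over a set $V_i$. The agents are the nodes of a tree, the *hypertree*, whose links are *hyperlinks*. The sets $V_i$ have the *running intersection property*: the agents holding any given node form a subtree.

For a hyperlink $e=ij$, the *d-sepset* $I_e=V_i\cap V_j$ is known to both agents. We write $k_e=|I_e|\ge1$. Adjacent graphs are *graph-consistent*, meaning that they agree on their common nodes. The union of all $G_i$ is denoted by $G$, and its node set by $V$.

## 3 Graph-theoretical background

For a node set $X$, let $N(X)$ be the set of nodes outside $X$ with a neighbor in $X$, and let $N[X]=X\cup N(X)$. Two sets are *separated* if they are disjoint and no link joins them. A *separation* $(A,S,B)$ is a partition of the nodes in which $A$ and $B$ are separated. Its *order* is $|S|$. A set $X$ is *linked* to $Y$ if there are $|X|$ disjoint paths, possibly trivial, from $X$ to $Y$.

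A *triangulation* of $G$ is a chordal supergraph over $V$. It is *minimum* if it has the least possible number of links, denoted by $\mu(G)$. We write $e_H(X)$ for the number of links of $H$ with at least one end in $X$.

To *eliminate* a node, complete its neighborhood and delete it. Let $G\langle W\rangle$ be the graph left after eliminating $V\setminus W$. It is $G[W]$ with $N(D)$ completed for every component $D$ of $G-W$.

Given a total order of $V$, let $C(v)$ be the component containing $v$ in the subgraph spanned by $v$ and the earlier nodes. Put $M(v)=N(C(v))$. We use the following standard facts [8, 15] and their immediate consequences.

**(F1)** Joining each $v$ to $M(v)$ gives a triangulation with $\sum_v|M(v)|$ links, in which every $M(v)$ is complete. A chordal graph has a *perfect* order, in which the later neighbors of each node are complete. It can be chosen to end with any given complete set. If $H$ is a minimum triangulation of $G$, each perfect order of $H$ produces $H$ from $G$.

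**(F2)** Any two sets $C(u),C(v)$ are nested or separated. If $u\in C(v)$ or $v\in M(u)$, then $C(u)\subseteq C(v)$. Hence a reordering that keeps every $v$ last within $C(v)$ changes none of these sets.

**(F3)** Chordal graphs are the intersection graphs of subtrees of a tree. They are closed under node deletion, link contraction, node elimination and gluing along a complete set.

**(F4)** If $H$ triangulates $G$ and $(P,Z,P')$ is a separation of $H$, then $H\langle P\cup Z\rangle$ triangulates $G\langle P\cup Z\rangle$. It has at most $e_H(P)+|Z|^2/2$ links.

**(F5)** Let $H$ be chordal and let $P,X,L$ be disjoint. Suppose $X$ is linked to a complete set within $H[X\cup L]$. Contract each path onto its node in $X$ and delete the rest of $L$. The result is a chordal supergraph of $H-L$ in which $X$ is complete and at most $e_H(P)$ links meet $P$.

The operation in (F5) is known from work on treewidth [1, 3] and is called *pulling* in [14].

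## 4 The problem of minimum cooperative triangulation

Xiang imposes three requirements. The first, which yields linkage trees, is that for each incident d-sepset, a local chordal graph has a perfect order ending with that d-sepset. The second is graph-consistency. The third is that nothing beyond links within a d-sepset is revealed.

The first and third each exclude the minimum. Suppose $G$ is a path of $n$ nodes held by one agent, and its two ends form a d-sepset. No fill-in is needed, yet the first requirement forces $n-2$. Next, suppose two agents each have one private node adjacent to all $k\ge3$ shared nodes, and there are no other links. One fill-in between the private nodes suffices. If neither agent may refer to the other's node, $\binom k2$ are needed.

We therefore keep graph-consistency, drop the first requirement, and replace the third by bounds on what is disclosed.

**Definition 1** *A* distributed triangulation *gives each agent $i$ a graph $H_i$ over a set $V_i^+$, where $V_i\subseteq V_i^+\subseteq V$, such that:*

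1. *the sets $V_i^+$ have the running intersection property on the given hypertree;*
2. *adjacent graphs are graph-consistent;*
3. *the union $H$ of the $H_i$ is a triangulation of $G$.*

*For $e=ij$, put $Z_e=V_i^+\cap V_j^+$. The nodes of $Z_e\setminus I_e$ are the* aliases *on $e$. They are identified across $e$ only by serial numbers.*

Each $H_i$ equals $H[V_i^+]$ and is therefore chordal, and each clique of $H$ is held by some agent. The problem is to compute a distributed triangulation with $H$ minimum, using few aliases and few bits. Minimum fill-in is NP-hard even for one agent [20], so we do not restrict local computation.

## 5 Fill-ins between two agents

Throughout this section, $(A,S,B)$ is a separation of $G$ of order at most $k$, where $k\ge1$. We call $A$ and $B$ its *sides*. The first lemma adapts the splitting argument of Bellenbaum and Diestel [1] and Korhonen [12] to the counting of links.

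**Lemma 2** *A complete set $K$ of a minimum triangulation has fewer than $3k$ nodes on at least one side.*

Proof:

Among separations $(A',S',B')$ with $K\cap A'\subseteq A$ and $K\cap B'\subseteq B$, choose one of least order. Then $|S'|\le k$. Take a perfect order of the triangulation ending with $K$, and form a second order by moving $S'$ to the end. We write $C',M'$ for the sets of the second order.

Let $v\in A'\setminus K$. Then $C'(v)\subseteq C(v)\cap A'$, and so
$$M'(v)\subseteq (M(v)\setminus B')\cup(C(v)\cap S').$$
Since $C(v)$ avoids $K$, the separation
$$\big(A'\cup C(v),\ (S'\setminus C(v))\cup(M(v)\cap B'),\ B'\setminus N[C(v)]\big)$$
was also a candidate. Hence $|C(v)\cap S'|\le|M(v)\cap B'|$, which gives $|M'(v)|\le|M(v)|$. The same holds for $v\in B'\setminus K$.

Put $a=|K\cap A'|$, $b=|K\cap B'|$, $y=|K\cap S'|$ and $x=|S'\setminus K|$. The nodes of $K\cup S'$ contribute at least $\binom{|K|}2$ links in the first order. In the second they contribute at most $\binom{|K|+x}2-ab$, because no link joins $A'$ to $B'$. Minimality gives $ab\le x(a+b+y)+x^2/2$. As $x+y\le k$,
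$$(a-x)(b-x)\le 3x^2/2+xy\le 3k^2/2 .$$
If $K$ had $3k$ nodes on each side, both factors would be at least $2k$, a contradiction. □

Not every minimum triangulation has a small set meeting all crossing links. If two agents each hold half of a long cycle, a zigzag between the halves is minimum and has no such set. A fan from one node is also minimum, and its center meets every crossing link.

We break ties in favor of fans. Number the nodes once. Call a minimum triangulation *canonical* if its vector of degrees is lexicographically largest among minimum triangulations. Put
$$p(k)=384k^4 .$$

**Theorem 3** *Let $H$ be a canonical triangulation of $G$. For every separation $(A,S,B)$ of $G$ of order at most $k$, there is a set $Z\supseteq S$ with $|Z|\le p(k)$ such that $A\setminus Z$ and $B\setminus Z$ are separated in $H$.*

Proof:

Fix a perfect order of $H$. The earlier end $v$ of a link between $A$ and $B$ satisfies $C(v)\cap S\ne\emptyset$. Give each node with this property the *type* $(C(v)\cap S,\ M(v)\cap S)$.

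By (F2), the first coordinates are pairwise nested or disjoint, so they take fewer than $2k$ values. For a fixed first coordinate, the second coordinates form a chain of at most $k$ sets. There are thus at most $2k^2$ types. We treat each separately.

*[Runs]* Let $v_0,\dots,v_m$ be the nodes of type $(X,T)$, in order. Put $D_i=C(v_i)\setminus C(v_{i-1})$. If $u\in D_i$ is adjacent to $C(v_{i-1})$, then $C(v_{i-1})\subset C(u)\subseteq C(v_i)$. So $u$ has the same type, and $u=v_i$. It follows that $D_i$ is connected, and that $C(u)\subseteq D_i\setminus\{v_i\}$ for its other nodes $u$. As $D_i$ avoids $S$, it lies on one side.

By (F2), we may assume that the order begins with $C(v_0),D_1,\dots,D_m$. Merge maximal sequences of consecutive $D_i$ on the same side into *runs* $R_1,\dots,R_r$. Let $L_j$ be the set of nodes $v_i$ in $R_j$, and let $n_j=|L_j|$. Put $U_0=C(v_0)$ and $U_j=U_{j-1}\cup R_j$. Write
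$$N(U_{j-1})=Y_j\cup T\cup F_j,\qquad N(U_j)=Y'_j\cup T\cup F_j,$$
where $Y_j,Y_j'$ lie on the side of $R_j$ and $F_j$ lies on the other side. Both neighborhoods are complete in $H$. For every $v\in L_j$, the part of $M(v)$ on the other side is exactly $F_j$.

*[Each run has $\min(n_j,|F_j|)<8k$]* Suppose not. By Lemma 2, $|Y_j|,|Y'_j|<3k$. Move the nodes of $Y_j\cap R_j$, which all lie in $L_j$, to the end of $R_j$. This changes $M(v)$ only for $v\in L_j$.

If $v\in L_j\setminus Y_j$, its new component lies in $C(v)\cap(R_j\setminus Y_j)$. Hence $M'(v)\subseteq(M(v)\setminus F_j)\cup Y_j$. More than $5k$ nodes therefore save more than $5k$ links each.

If $v\in L_j\cap Y_j$, then $M'(v)\subseteq Y_j\cup Y'_j\cup T\cup F_j$, whereas $M(v)\supseteq T\cup F_j$. Fewer than $3k$ nodes therefore gain fewer than $6k$ links each. Since $25k^2>18k^2$, this contradicts minimality.

*[There are fewer than $24k$ runs]* We use adjacent interchanges, as in Smith's scheduling rule [16]. Let $\Delta_j$ be the indicator vector of $Y'_j$ minus that of $Y_j$, and let $\delta_j=|Y'_j|-|Y_j|$. The vector $\Delta_j$ is nonzero, because the first node of $L_j$ lies in $Y_j\setminus Y_j'$.

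Interchange $R_j$ and $R_{j+1}$ in the order. No link of $G$ joins them. So $C(v)$ becomes $C(v)\setminus R_j$ for $v\in L_{j+1}$, becomes $C(v)\cup R_{j+1}$ for $v\in L_j$, and is otherwise unchanged. In $M(v)$, the part $Y'_j$ is replaced by $Y_j$ in the first case, and $Y_{j+1}$ is replaced by $Y'_{j+1}$ in the second. The number of links changes by
$$n_j\delta_{j+1}-n_{j+1}\delta_j\ \ge 0 .$$

Thus the runs with $\delta_j<0$ come first, then those with $\delta_j=0$, then those with $\delta_j>0$. After $6k$ consecutive runs with $\delta_j>0$, the current set $N(U_j)$ would have at least $3k$ nodes on each side. The same would hold before $6k$ consecutive runs with $\delta_j<0$. By Lemma 2, each of these two groups has fewer than $6k$ runs.

If $\delta_j=\delta_{j+1}=0$, the interchange preserves every $|M(v)|$. It gives another minimum triangulation, whose degree vector differs by $n_j\Delta_{j+1}-n_{j+1}\Delta_j$. Since $H$ is canonical, the vectors $\Delta_j/n_j$ are lexicographically nonincreasing in the middle group.

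Let $z_j$ be the lowest-numbered node at which $\Delta_j$ is nonzero. The nodes $z_j$ alternate between the sides. The middle group therefore consists of two phases:

- In the first, $\Delta_j(z_j)=1$ and the numbers of the $z_j$ strictly increase. No later run of this phase removes $z_j$ from the neighborhood, so all these nodes are present at its end.
- In the second, $\Delta_j(z_j)=-1$ and the numbers strictly decrease. No earlier run of this phase adds $z_j$, so all these nodes are present at its start.

By Lemma 2, each phase has fewer than $6k$ runs. Hence $r<24k$.

*[The set $Z$]* Take $S$, the node $v_0$ of each type, and the smaller of $L_j$ and $F_j$ for each run. This set meets every link between $A$ and $B$. Its size is at most $k+2k^2(1+8k(24k-1))\le p(k)$. □

## 6 Conflict of interest between two agents

Suppose an agent could dictate the triangulation and had to pay only for its own part.

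**Definition 4** *The* selfish cost *of $X\subseteq V$ is*
$$\lambda(X)=\min_{X\subseteq W\subseteq V}\mu(G\langle W\rangle).$$

The agent eliminates any foreign nodes it wishes, free of charge, and pays for triangulating what remains. Retaining foreign nodes can help it, for instance when they form a narrow cut of the other agent's graph. The definition is a link-counting analogue of the torso decompositions in [14].

The two sides of a separation may attain their selfish costs in incompatible ways. We show that one triangulation nevertheless comes close to the sum. Fix $k\ge1$ and put $p=p(k)$.

Call a set $P$ *solid* if, for every set $Z$ of at most $p$ nodes, $G[P\setminus Z]$ has a component $D$ such that $N(P)$ is linked to $N(D)$ within $G[N[P]]$. We first cut each side into solid sets, in the manner of decompositions into well-linked sets (see [13]). Put $q=2^{p+k}$, $r_0=p$ and $r_b=qr_{b-1}+p+kq^2$.

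**Lemma 5** *If $|N(P)|\le b\le k$, then $P$ contains pairwise separated solid sets $P_1,\dots,P_m$ with $|N(P_i)|\le b$ and $m+|P\setminus\bigcup_iP_i|\le r_b$.*

Proof:

We use induction on $b$. If $P$ is solid, take $P$ itself. Otherwise let $Z\subseteq P$ witness that it is not. If $N(P)$ is empty, then $P=Z$ and we take $m=0$. This covers $b=0$.

Group the components of $G[P\setminus Z]$ by their neighborhoods. These lie in $Z\cup N(P)$, so there are at most $q$ groups. Consider a group with union $E$ and neighborhood $T$. By Menger's theorem, a set $Q$ of fewer than $b$ nodes meets all paths from $N(P)$ to $T$ in $G[N[P]]$. Such a path reaches $T$ before $E$, so we may assume $Q\cap E=\emptyset$. The components of $G[N[P]]-Q$ that meet $E$ avoid $N(P)$. Their union contains $E$, lies in $P$, and has its neighborhood in $Q$.

We have covered $P\setminus Z$ by at most $q$ subsets of $P$, each with fewer than $b$ neighbors. For any two sets $X,Y$,
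$$N(X\setminus N[Y])\subseteq (N(X)\setminus Y)\cup(X\cap N(Y)).$$
Together with the symmetric inclusion, this gives
$$|N(X\setminus N[Y])|+|N(Y\setminus N[X])|\le|N(X)|+|N(Y)|.$$
So one of the two sets, say $X$, can be replaced by $X\setminus N[Y]$ without gaining neighbors in number. This separates the pair and uncovers fewer than $k$ nodes.

The sets only shrink, so each pair needs treatment once. We obtain at most $q$ pairwise separated sets that miss at most $p+kq^2$ nodes of $P$. Apply the inductive hypothesis to each. □

The next lemma combines triangulations that were chosen independently. Its recursion follows that of Gomory and Hu [9].

**Lemma 6** *Let $P_1,\dots,P_m$ be pairwise separated, and let $R=V\setminus\bigcup_iP_i$. Let $\Gamma_i$ be $G[P_i\cup R]$ with $N(P_j)$ completed for every $j\ne i$. Suppose each $\Gamma_i$ has a triangulation in which at most $c_i$ links meet $P_i$. Then $G$ has a triangulation with at most $\sum_ic_i$ links not contained in $R$.*

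Proof:

We use induction on $m$. The cases $m\le1$ are immediate.

Let $\Gamma$ be $G[R]$ with every $N(P_j)$ completed. By Menger's theorem, $\Gamma$ has a separation $(L,Q,L')$ with $N(P_1)\subseteq L\cup Q$ and $N(P_2)\subseteq L'\cup Q$, together with $|Q|$ disjoint paths from $N(P_1)$ to $N(P_2)$.

Each $N(P_i)$ is complete in $\Gamma$, so it lies in $L\cup Q$ or in $L'\cup Q$. Assign $P_i$ to the left or the right accordingly, with $P_1$ on the left and $P_2$ on the right. Let $G_L$ be the subgraph of $G$ spanned by $L\cup Q$ and the left sets, with $Q$ completed. Define $G_{L'}$ likewise.

Let $P_i$ be on the left. The final segments of the paths link $Q$ to $N(P_2)$ within $Q\cup L'$. Each of their links has an end in $L'$, and hence belongs to $\Gamma_i$. Also, $N(P_2)$ is complete in $\Gamma_i$. By (F5), we can remove $L'$ from the given triangulation of $\Gamma_i$ and complete $Q$, with at most $c_i$ links meeting $P_i$.

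Thus $G_L$ and the left sets satisfy the hypothesis, and by symmetry so do $G_{L'}$ and the right sets. Triangulate both graphs by induction and glue them along $Q$. □

Put $r=r_k$ and $g(k)=2r^2p^2+(2r+k)^2$. Then $g(k)=2^{O(k^5)}$.

**Theorem 7** *For every graph $G$ and every separation $(A,S,B)$ of order at most $k$,*
$$-p(k)^2\ \le\ \mu(G)-\lambda(A\cup S)-\lambda(B\cup S)\ \le\ g(k).$$

Proof:

*[Lower bound]* Take $H$ and $Z$ from Theorem 3. By (F4), $\lambda(A\cup S)\le e_H(A\setminus Z)+p^2/2$, and likewise for $B$. No link is counted for both sides, so adding gives the bound.

*[Upper bound]* Apply Lemma 5 to $A$ and to $B$. We obtain pairwise separated solid sets $P_i$, at most $r$ on each side, each with at most $k$ neighbors. The set $R$ of remaining nodes has size at most $2r+k$.

Choose $W$ attaining $\lambda(A\cup S)$, and let $H$ be a canonical triangulation of $G\langle W\rangle$. A set $P_i\subseteq A$ has the same neighborhood in $G\langle W\rangle$ as in $G$. Theorem 3 therefore gives $Z_i\supseteq N(P_i)$ with $|Z_i|\le p$, such that all $H$-neighbors of $P_i\setminus Z_i$ lie in $W_i=P_i\cup Z_i$. By (F4), $J_i=H\langle W_i\rangle$ triangulates $G\langle W_i\rangle$, and
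$$c_i:=e_{J_i}(P_i)\le e_H(P_i\setminus Z_i)+p^2 .$$
A link of $H$ counted for both $i$ and $j$ has one end in $Z_i$ and the other in $Z_j$. Hence
$$\sum_{P_i\subseteq A}c_i\le\lambda(A\cup S)+r^2p^2 .$$
Define $Z_i,W_i,J_i,c_i$ in the same way for the sets in $B$, starting from $\lambda(B\cup S)$.

Now fix any $i$. Extend $J_i$ to a triangulation of $G$ by completing $N[D]$ for each component $D$ of $G-W_i$. Since $N[P_i]\subseteq W_i$, no new link meets $P_i$.

For each $j\ne i$, solidity gives a component $D_j$ of $G[P_j\setminus Z_i]$ such that $N(P_j)$ is linked to $N(D_j)$ within $N[P_j]$. The set $D_j$ is connected and avoids $W_i$, so $N(D_j)$ is complete in the extended graph. By (F5), we can remove $P_j$ and complete $N(P_j)$. Doing this for every $j\neq i$ gives a triangulation of $\Gamma_i$ in which at most $c_i$ links meet $P_i$.

Lemma 6 now yields $\mu(G)\le\sum_ic_i+|R|^2$, as required. □

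Put $\gamma(k)=g(k)+p(k)^2$. The following consequence says that neither side can gain much by deviating from the common optimum.

**Corollary 8** *Let $(A,S,B)$ have order at most $k$. Let $H$ be a minimum triangulation and $H'$ any triangulation of $G$. Suppose $Z,Z'\supseteq S$ have size at most $p(k)$ and meet all links between $A$ and $B$ in $H$ and $H'$, respectively. Then*
$$e_H(A\setminus Z)\le e_{H'}(A\setminus Z')+\gamma(k).$$

Proof:

By Theorem 7 and (F4),
$$e_H(A\setminus Z)+e_H(B\setminus Z)\le\mu(G)\le e_{H'}(A\setminus Z')+e_H(B\setminus Z)+p^2+g(k).\qquad\square$$

## 7 Cooperation on a hypertree

Root the hypertree. Each hyperlink $e$ defines a separation $(A_e,I_e,B_e)$ of $G$, where $A_e$ consists of the nodes held only below $e$. We first choose the sets of Theorem 3 consistently across hyperlinks. A similar nesting is used for maximum matching width [10].

**Proposition 9** *There is a distributed triangulation whose union is minimum and which has $|Z_e|\le p(k_e)$ for every $e$.*

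Proof:

Let $H$ be canonical. Call $(X,Y)$ a *cut for $e$* if $X\supseteq A_e\cup I_e$, $Y\supseteq B_e\cup I_e$, and every link of $H$ lies within $X$ or within $Y$. Choose $(X_e,Y_e)$ with $|X\cap Y|$ least and, subject to this, with $|X|-|Y|$ least. By Theorem 3, $|X_e\cap Y_e|\le p(k_e)$.

Let $f\ne e$ be a hyperlink not below $e$. Put $(X',Y')=(X_f,Y_f)$ if $f$ is above $e$, and $(X',Y')=(Y_f,X_f)$ otherwise. Then $(X_e\cap X',Y_e\cup Y')$ is a cut for $e$. With the same orientation as $(X',Y')$, the pair $(X_e\cup X',Y_e\cap Y')$ is a cut for $f$. The sizes of their intersections have the same sum as those of the original cuts. So both are least, and the second criterion gives $X_e\subseteq X'$ and $Y'\subseteq Y_e$.

Write $X_{ij}$ for the member on $i$'s side of the cut for $ij$. We have shown that $X_{hi}\subseteq X_{ij}$ whenever $h\ne j$ are adjacent to $i$. Put $V_i^+=\bigcap_jX_{ij}$, which contains $V_i$.

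A node or link contained in $X_{ij}$ but not in $V_i^+$ is contained in some $X_{hi}$ with $h\ne j$. By induction, $X_{ij}$ is the union of the sets $V_h^+$ on $i$'s side, and each link of $H$ lies in some $V_h^+$. The inclusions also give $X_{ij}\cap X_{ji}=V_i^+\cap V_j^+$. Hence the running intersection property holds, and we take $H_i=H[V_i^+]$. □

Next we describe such triangulations by conditions that each agent can check alone.

**Definition 10** *A* state *of $e$ consists of:*

- *a set $Z_e$ of at most $p(k_e)$ elements, formed by $I_e$ and aliases numbered $1,2,\dots$, each marked with the side of $e$ from which it comes;*
- *a graph and a total order on $Z_e$;*
- *for each element of $Z_e$, an arrow along $e$.*

*Given states on the hyperlinks of agent $i$, let $V_i^+$ consist of $V_i$ and one new node for each alias coming from a far side. A* local solution *first embeds each $Z_e$ injectively in $V_i^+$, by choosing nodes for the aliases coming from the near side. It then specifies a graph $H_i\supseteq G_i$ and a total order on $V_i^+$, both agreeing with the states, such that for every node $v$:*

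1. *the later neighbors of $v$ are complete;*
2. *at most one arrow of $v$ points away from $i$, and if the arrow on $e$ does, then all later neighbors of $v$ lie in $Z_e$.*

*Its* cost *is the number of links of $H_i$ not contained in $Z_e$, where $e$ leads to the parent. At the root, all links count. A* family *consists of local solutions, one per agent, that use equal states on common hyperlinks.*

**Lemma 11** *Every family defines a distributed triangulation. Its total cost is the number of links of $H$, and its cost below $e$ is $e_H(A_e\setminus Z_e)$. Every distributed triangulation with all $|Z_e|\le p(k_e)$ arises from a family.*

Proof:

Identify local nodes along the sets $Z_e$. Each resulting class occupies a subtree and has one member at each agent of it. Contract the hyperlinks of this subtree on which the class belongs to $I_e$. The remaining hyperlinks correspond bijectively to the members introduced as new nodes. A tree has one more node than links, so the class contains exactly one node of $V$. Thus $H$ is a supergraph of $G$ over $V$, and conditions 1 and 2 of Definition 1 hold.

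The local orders agree on their overlaps, so they can be merged into one total order, one agent at a time. The arrows of a node $v$ lead to a unique agent. By condition 2 of Definition 10, every link from $v$ to a later node is passed along the arrows to that agent. The later neighbors of $v$ are therefore complete, and $H$ is chordal.

Each link is charged to the highest agent holding it. This gives both statements about costs.

For the converse, take a perfect order of $H$. For each $v$, point its arrows towards an agent holding the complete set formed by $v$ and its later neighbors. □

One could now pass tables of least costs up the hypertree, but their entries grow with the subnets. The algorithm instead discards every state whose cost is far above the least. This is safe only among states that the other side can accept, which the first two passes determine.

**Algorithm 1 (MinCoTriangulate)**

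Each agent executes the following. Here $e$ is the hyperlink to its parent, and $f$ ranges over the hyperlinks to its children. The root omits everything concerning $e$.

```
pass 1 (upward):
    send the states of e that occur in a local solution whose
    states on all f were received from the children;

pass 2 (downward):
    receive a set Φ_e;
    send on each f the set Φ_f of its states that occur in a local
    solution with state in Φ_e on e and pass-1 states on all f;

pass 3 (upward):
    receive a table t_f on each f, and regard missing entries as infinite;
    let the value of a local solution be its cost plus the entries
    t_f of its states;
    for each σ in Φ_e, set t_e(σ) to the least value with state σ on e;
    subtract the least entry of t_e from all its entries;
    delete the entries larger than γ(k_e), and send t_e;

pass 4 (downward):
    receive a state of e;
    adopt a local solution of least value with that state;
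    send its state on each f;
```

**Theorem 12** *For every hypertree and all local graphs, MinCoTriangulate computes a distributed triangulation whose union has the minimum number of fill-ins. On a hyperlink with a d-sepset of $k$ nodes, it uses at most $384k^4$ aliases and four messages of $2^{O(k^8)}$ bits each.*

Proof:

After pass 2, $\Phi_e$ is exactly the set of states of $e$ that occur in a family. By Proposition 9 and Lemma 11, some family has cost $\mu(G)$. Let $\sigma_e^*$ be its state on $e$, and let $a_e$ be its cost below $e$.

Let $\kappa_e$ be the sum of all amounts subtracted by agents below $e$. By induction, for every finite entry, $t_e(\sigma)+\kappa_e$ is the cost of some matching local solutions below $e$ with state $\sigma$ on $e$.

We claim that $\sigma_e^*$ survives, with $t_e(\sigma_e^*)+\kappa_e\le a_e$. Suppose this holds for the children. Then the inequality holds before deletion.

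Consider a state whose entry is $0$. It represents local solutions below $e$ of total cost $\kappa_e$. Since the state lies in $\Phi_e$, they extend to a family. Apply Corollary 8 to the optimal family and this one. We obtain $a_e\le\kappa_e+\gamma(k_e)$. Hence $t_e(\sigma_e^*)\le\gamma(k_e)$, which proves the claim.

The root therefore selects a value representing total cost at most $\mu(G)$, and pass 4 constructs the corresponding family. By Lemma 11, its union is a minimum triangulation.

There are $2^{O(p(k)^2)}=2^{O(k^8)}$ states. Each table entry takes $O(\log\gamma(k))=O(k^5)$ bits. □

## 8 Complexity analysis

The local steps of MinCoTriangulate can be carried out by exhaustive search. We now show that, even for two agents, the number of aliases must be at least quadratic and the communication at least exponential in $k$.

Both constructions use *classes*. A class is a complete set of nodes, and two classes are either fully joined or not joined at all. Classes remain classes in a minimum triangulation. To see this, represent the triangulation by subtrees and replace those of a class by their intersection. By the Helly property, no link of $G$ is lost. By minimality, no link at all is lost.

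**Theorem 13** *For $k=3t+1$ with $t\ge2$, there are two agents sharing $k$ nodes such that every distributed triangulation with minimum union has at least $t^2$ aliases.*

Proof:

The first agent has a path of private classes of size $t+1$. It contains classes $a_0,\dots,a_t$ in order, with a *section* of $\ell$ further classes between $a_{i-1}$ and $a_i$. The second agent has a path of private classes $b_1,\dots,b_t$ of size $t$. The shared classes are $s_0,\dots,s_t$, where $s_0,s_t$ have size $t+1$ and the others are single nodes. Join $s_i$ to $a_i$, $b_i$ and $b_{i+1}$ whenever these exist.

Eliminate from left to right, keeping $b_i$ until section $i$ is finished. Each section class then has $2t+1$ later neighbors and contributes $c=(t+1)(2t+1)+\binom{t+1}2$ links. So $\mu(G)\le t\ell c+O_t(1)$.

Take a minimum triangulation and a perfect order listing each class consecutively. For a class $X$, let $M(X)$ be the set $M$ of its last node. Let $X$ be a class of section $i$, other than the last two of that section in the order.

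If the section has later classes on both sides of $X$, then $|M(X)|\ge2t+2$. Otherwise, let $X'$ be the nearest later class in the section and $X''$ another. Then $X'\subseteq M(X)$. Moreover, $M(X)\setminus X'$ meets every path from $X$ to $X''$ that avoids $X'$.

Suppose this set has at most $t$ nodes. The route through $s_0,b_1,\dots,b_t,s_t$ shows that it is some $b_j$. The route through $s_{i-1},b_i,s_i$ shows that $j=i$. Thus $|M(X)|\ge2t+1$, with equality only if $X$ is joined to $b_i$.

If some $b_i$ were joined to no class of section $i$, there would be at least $t(\ell-2)c+\ell-2$ links. This is impossible for large $\ell$. Hence $t^2$ disjoint links join private nodes of different agents, and each needs an alias at one end. □

The second construction uses the "full nodes" device of Cao and Sandeep [5]. It also uses the fact that deciding whether two subsets of an $n$-element set intersect takes $\Omega(n)$ bits of communication, even with randomization and error probability $1/3$ [11].

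**Theorem 14** *Every two-agent protocol that computes a distributed triangulation with minimum union, with probability at least $2/3$ on each input, exchanges $2^{\Omega(k)}$ bits on some input with at most $k$ shared nodes.*

Proof:

*[Construction]* Let $h=\lfloor k/10\rfloor$, and let $x,y$ range over the $h$-subsets of $\{1,\dots,2h\}$. Greedily choose a collection $\mathcal X$ of $2^{\Omega(h)}$ such subsets, with $|x\setminus y|\ge4$ for distinct members. The agents are given nonempty sets $F,F'\subseteq\mathcal X$. Let $\nu$ be a large integer and put $w=16h\binom{2h}h$.

The first half of the graph contains a complete set $U=U^1\cup U^2$. The set $U^1$ consists of one class $U_x$ for every $h$-subset $x$. Its size is $2\nu$ if $x\in F$ and $\nu$ otherwise. With $m=|U^1|$, the class $U^2$ has size $2m$. Note that $w\nu\ge8hm$. This half also contains:

- a class $a_0$ of size $8h$, joined to $U^2$;
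- classes $a_1,\dots,a_{2h}$ of size $2$, joined to $U^1$;
- for every $x$, a *selector* class $c_x$ of size $w$, joined to $U\setminus U_x$, to the other selectors, and to those $a_i$ with $i\ge1$ and $i\notin x$.

The second half is built likewise from $F'$, with $U'$ and $b_i$ in place of $U$ and $a_i$. Join $a_0$ to $b_0$. For each $i\ge1$, add a node $q_i$ joined to $a_i$ and $b_i$. The agents share $a_0$ and the $q_i$, which are $10h$ nodes.

Call the nodes outside $U\cup U'$ *small*. Take $\nu=2^{O(h)}$ larger than the number of pairs of small nodes, and such that $\nu^2$ exceeds the number of pairs containing a small node.

*[Fill-ins at $U$]* In a triangulation, call a class outside $U$ *full* if it is joined to all of $U$. In the following, $i\ge1$. For $x\in F$, define three sets:

- $\Psi_x$ consists of all selectors except $c_x$, the $a_i$ with $i\notin x$, and the $q_i$ with $i\in x$;
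- $Q_x$ consists of $a_0$ and the non-selectors of $\Psi_x$;
- $W_x$ is the first half together with the $q_i$ for $i\in x$.

Making $\Psi_x$ full takes $\tau=w(m-2\nu)+7hm$ fill-ins. Completing $U\cup\Psi_x$ and $Q_x$ triangulates $G[W_x]$. Define $Q'_y,W'_y,\tau'$ likewise. If we also complete the set formed by $Q_x$, $Q_y'$ and all $q_i$, we obtain a triangulation of $G$ with fewer than $\tau+\tau'+\nu$ fill-ins.

Let $H$ be minimum. By the choice of $\nu$, it has no link between $U$ and $U'$. Every connected set $D$ outside $U$ with $U\subseteq N(D)$ contains a full node, namely its last node in a perfect order ending with $U$.

Consequently at most one selector is not full, so selectors cost at least $w(m-2\nu)$. A further $8hm$ or more is spent if $a_0$ or $b_0$ is full, or if all $c_x$ with $x\in F$ are full.

In the remaining case, some $c_x$ with $x\in F$ is not full. Then each $a_i$ with $i\notin x$ is full, at cost $4m$. For $i\in x$, the connected set formed by $a_i,q_i,b_i,U',b_0,a_0$ shows that $a_i$, $q_i$ or $b_i$ is full. These cost $4m$, $3m$ and $6m$, respectively.

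Thus $H$ has at least $\tau$ fill-ins at $U$, with equality only if they are exactly those making some $\Psi_x$ full, where $x\in F$. The corresponding statement holds at $U'$. Both counts are multiples of $\nu$, so equality holds in both, for some $x\in F$ and $y\in F'$.

A node of $U^2$ is now adjacent to all of $Q_x$ and to no node outside $W_x$. The set $V\setminus W_x$ is connected and adjacent to every node of $Q_x$. Chordality forces $Q_x$ to be complete, and likewise $Q'_y$.

*[Fill-ins between small nodes]* Let $\beta$ be the least number of these needed within $W_x$, given the links at $U$ and the completeness of $Q_x$. Chordality does not depend on the sizes of the classes in $U$. By symmetry, $\beta$ is therefore independent of $x$ and $F$. Put $d=|x\setminus y|$ and $j=h-d$. Within $W_x$ and $W'_y$, the graph $H$ has at least $2\beta-\binom j2$ such fill-ins.

The complete sets $Q_x$ and $Q'_y$ are joined by the following disjoint paths of classes:

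- the path $a_0b_0$;
- $d$ short paths $a_iq_i$ and $d$ short paths $q_ib_i$;
- $j$ long paths $a_iq_ib_i$.

Any two of them form a cycle. Its links in $Q_x$ and in $Q'_y$ must each lie in a triangle of $H$ on that cycle. This forces fill-ins between the two paths, lying within neither $W_x$ nor $W'_y$:

| Pair of paths | Least number of fill-ins |
|---|---|
| two short, same kind | $2$ |
| two short, different kinds | $1$ |
| short and long | $2$ |
| two long | $4$ |
| $a_0b_0$ and short | $8h$ |
| $a_0b_0$ and long | $16h$ |

Summing, the number of fill-ins between small nodes is at least
$$2\beta+18h^2-2h+d^2-\binom{h-d}2. \tag{1}$$

Now suppose $x\in F\cap F'$. Triangulate $W_x$ and $W'_x$ optimally as above. Join $a_i$ to $b_i$ for each $i\notin x$. Also join $b_i$ to $a_{i'}$ whenever $0\le i<i'$ and neither index is in $x$. The graph between $Q_x$ and $Q'_x$ is then chordal: the $q_i$ with $i\notin x$ have complete neighborhoods, and the rest consists of two complete sets with nested neighborhoods between them. The number of fill-ins between small nodes is
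$$2\beta+18h^2+2h-\binom h2. \tag{2}$$

If $F\cap F'=\emptyset$, then $d\ge4$, and (1) exceeds (2) by $(d-4)h+\binom d2>0$.

So the minimum fill-in, together with $\tau$ and $\tau'$, decides whether $F$ and $F'$ intersect. The graph has $2^{O(h)}$ nodes. Given a distributed triangulation, the agents can therefore compute these numbers with $O(h)$ further bits. Hence the protocol uses $\Omega(|\mathcal X|)-O(h)=2^{\Omega(k)}$ bits. □

## 9 Conclusion

Agents on a hypertree can reach the exact centralized minimum of fill-ins while exchanging an amount of information determined by their interfaces alone. They need unrestricted local computation and a bounded number of anonymous nodes, and they must give up the linkage-tree condition. The reason is that a minimum triangulation can be chosen to cross every small separator at few nodes, and it then gives each side almost its selfish optimum.

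For an interface of $k$ nodes, the worst-case number of aliases lies between $\Omega(k^2)$ and $O(k^4)$. The worst-case communication lies between $2^{\Omega(k)}$ and $2^{O(k^8)}$ bits. We have not determined the exact exponents. Our results concern the number of fill-ins, and we leave open whether they extend to the total size of the belief tables.
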